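# Privacy against Statistical Matching: Concealing the Association Graph without Sharing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—** When users' data traces are dependent, an adversary can read their association graph from the anonymized traces and use it to identify them. Independent obfuscation does not remove the graph, and the known remedy is tuned to the users' joint distribution. We ask what users can do if they do not know that distribution, never see one another's data, and share only randomness. First, we show that they can erase any association graph, and that the best fidelity is determined up to a constant by the Lovász theta function. Next, we consider concealing dependence of every order to within total variation $\epsilon\le 1/n$. For $n$ users and maximum degree $\Delta$, the best fidelity that can be guaranteed is $\Theta(\max\{1/\Delta,\,1/\sqrt{\Delta\ln(1/\epsilon)}\})$. The construction rests on a new inequality for the independence polynomial with random signs. The converse holds even if the current samples are pooled. Finally, we show that such obfuscation restores perfect privacy for traces of length $o(n^2)$ on every graph.

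***Index Terms*—** Information-theoretic privacy, anonymization, obfuscation, association graph, shared randomness, independence polynomial.

## I. Introduction

Services that collect location or activity traces often protect their users with pseudonyms. An adversary who knows each user's habits can try to undo this protection by statistical matching. For $n$ independent users with binary data, the attempt fails as long as each pseudonym is used for substantially fewer than $n^2$ samples [3].

Takbiri, Houmansadr, Goeckel and Pishro-Nik [1], [2] showed that dependence between users makes the attack much stronger, because the traces reveal the association graph. They observed that independent obfuscation leaves this graph intact, and proposed that associated users obfuscate jointly. For groups of at most two users, [1, Theorem 5] obtains perfect privacy with noise tuned to the covariance of each pair.

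Users may know who their associates are without knowing the joint distribution of their data, and they may not wish to show their data to those associates. We therefore ask: *can users hide their dependence using only random bits agreed on in advance, and how much of their data survives?*

For two users there is a simple answer. At each time, a shared coin selects one of them to report truthfully, and the other reports a fresh sample from her own marginal distribution. In a group of $s$ users, taking turns in this way retains a fraction $1/s$ of the signal.

We first show that order $1/\sqrt s$ can be retained if the aim is only to empty the association graph, and we find the corresponding rate for every graph. We next show that taking turns is optimal for a group that must conceal all dependence exactly. Our main result is that a polynomially small error allows a nearly quadratic improvement, on every graph of a given maximum degree, and that this improvement is the best possible. Finally, we derive perfect privacy.

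The main construction uses the independence polynomial as a signed probability density. With weights $\pm b$, this polynomial is positive for all signs when $b\le 1/(e(\Delta+1))$, and that order is tight [4], [5]. We show that for random signs its negative part has negligible expectation up to $b$ of order $1/\sqrt{\Delta\ln n}$. The closest work is that of Koehler and Leung [6], who prove that with random weights the polynomial has a zero-free region with high probability. Such a statement does not suffice here, since the polynomial can be exponentially large on rare events.

In the privacy literature, Rassouli, Rosas and Gündüz [7] study the opposite task of releasing collective features while hiding each sample. For a single group, our channel resembles the hypercube mechanism of Duchi, Jordan and Wainwright [8]. Our gap between exact and approximate concealment parallels the gap between pure and approximate differential privacy [9]. To our knowledge, the question above has not been studied.

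Proofs are given in the appendices.

## II. Framework

We use the i.i.d. two-state model of [1]. User $u\in V=\{1,\dots,n\}$ has sample $X_u(k)\in\{0,1\}$ at time $k\le m$, and its obfuscated version is $Z_u(k)$. We omit $k$ when discussing a single time.

*Data Samples Model:* The vectors $X(k)$ are i.i.d. with law $\mu$, and $X_u\sim\mathrm{Bernoulli}(p_u)$. The product law with these marginals is $\mu_0$. We assume $p_u\in[\eta,1-\eta]$ for a fixed $\eta>0$, and put $\kappa=\eta/(1-\eta)$.

*Association Graph:* Let $G(V,F)$ have at least one edge. Write $\Delta$, $\omega$ and $\chi_f$ for its maximum degree, clique number and fractional chromatic number. Write $N(u)$ for the neighbors of $u$, and $N(J)=\bigcup_{u\in J}N(u)$. We use two classes of laws with marginals $p_u$:

- $\mathcal P_2(G)$: any two non-adjacent users are independent, as in [1].
- $\mathcal P(G)$: each user is independent of the vector of all her non-neighbors.

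Independent groups with arbitrary dependence inside each group belong to $\mathcal P(G)$, where $G$ is a union of cliques. Some assumption beyond pairwise independence is needed to conceal higher-order dependence at a rate governed by $G$ (see the end of Appendix E).

*Obfuscation Model:* A *blind scheme* is a channel $K(z|x)$ on $\{0,1\}^n$, applied independently at each time. It may depend on $G$ and the $p_u$, but not on $\mu$. Its output law is $\mu K$. Our converses hold for all blind schemes, including those run by a party who sees every current sample.

Our constructions are *mask schemes*. A secret vector $B\in[-\kappa,1]^V$ is drawn for each time, independently of the data, and user $u$ reports
$$Z_u\sim\mathrm{Bernoulli}\big(p_u+B_u(X_u-p_u)\big)$$
using her own coins. The masks can be distributed in advance, so no data are exchanged.

*Utility:* The *fidelity* of user $u$ is
$$\beta_u=P(Z_u=1\mid X_u=1)-P(Z_u=1\mid X_u=0),$$
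computed under $\mu_0$. The fidelity of a scheme is $\min_u\beta_u$. Flipping a sample with probability $R_u$, as in [1], gives $\beta_u=1-2R_u$. A mask scheme has $\beta_u=EB_u$ under every $\mu$, and changes a sample with probability $2p_u(1-p_u)(1-\beta_u)$.

*Anonymization and Adversary Model:* The adversary sees $\mathbf Y$, the obfuscated traces permuted by a uniform permutation $\Pi$. The adversary knows $G$, the scheme and even $\mu$, but not $\Pi$ or the masks.

**Definition 1.** A scheme *erases* $G$ if the $Z_u$ are pairwise independent for every $\mu\in\mathcal P_2(G)$. The best fidelity of such a blind scheme is $\beta_{\rm er}(G)$.

**Definition 2.** A scheme is *$\epsilon$-concealing* if some law $Q$ satisfies $d_{TV}(\mu K,Q)\le\epsilon$ for every $\mu\in\mathcal P(G)$. The best fidelity of such a blind scheme is $\beta_\epsilon(G)$.

**Definition 3** ([3])**.** User $u$ has *perfect privacy* if $I(X_u(k);\mathbf Y)\to0$ for every $k$ as $n\to\infty$.

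## III. Erasing the Association Graph

Let $\vartheta$ be the Lovász theta function of the complement of $G$ [10]. It satisfies $\omega\le\vartheta\le\chi_f$.

**Theorem 1.** For every graph,
$$\frac{0.62\,\kappa}{\sqrt\vartheta}\le\beta_{\rm er}(G)\le\frac1{2\eta\sqrt\vartheta}.$$
The lower bound is attained by a mask scheme.

*Discussion:* When all $p_u=1/2$, the bounds are $0.62/\sqrt\vartheta$ and $1/\sqrt\vartheta$. The scheme defeats the graph reconstruction of [1, Lemma 1] for every trace length. An adversary can, however, also examine triples and larger sets of traces, so we turn to the stronger requirement.

## IV. Concealing Dependence of Every Order

### A. Exact Concealment

Put $\phi_u(x)=(x_u-p_u)/\sqrt{p_u(1-p_u)}$ and $\phi_S=\prod_{u\in S}\phi_u$. It will be useful to let the mask have a finitely supported *signed* law $\psi$ of total mass one. Let $w(S)$ be the integral of $\prod_{u\in S}B_u$ against $\psi$.

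**Lemma 1.** The resulting signed channel is
$$K_\psi(z|x)=\mu_0(z)\sum_{S\subseteq V}w(S)\phi_S(x)\phi_S(z).\tag{1}$$
If $w(S)=0$ whenever $S$ contains an edge, then $\mu K_\psi=\mu_0$ for every $\mu\in\mathcal P(G)$.

**Theorem 2.** For every graph and all marginals,
$$1/\chi_f\le\beta_0(G)\le1/\omega.$$
The lower bound is attained by a mask scheme with output law $\mu_0$.

*Discussion:* The bounds coincide for all perfect graphs. For a pair of users, the scheme changes a fraction $p_u(1-p_u)$ of user $u$'s samples. If the two users have identical data, this is below the bound $\min\{p_u,1-p_u\}$ of [1, Theorem 5]. For weakly correlated pairs, that theorem needs less noise, because it is tuned to the covariance.

### B. Approximate Concealment

Let $\sigma$ be uniform on $\{\pm1\}^V$, and put $\sigma_I=\prod_{u\in I}\sigma_u$. For $b>0$ and $A\subseteq V$, define
$$\psi_A(\sigma)=\sum_{I\subseteq A,\ I\text{ independent in }G}b^{|I|}\sigma_I .$$
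Then $E\psi_A=1$. If $\psi_V$ were a probability density, the mask $B=\kappa\sigma$ drawn from it would satisfy Lemma 1 and have fidelity $\kappa b$. The next lemma shows that it is very nearly one.

**Lemma 2.** If $q:=1/(128b^2\Delta)\ge2$, then
$$E|\psi_V|\le\exp\!\big(\tfrac12n^2e^{-q}\big).$$

**Theorem 3.** For every graph and $0<\epsilon\le1/n$, there is a mask scheme with fidelity at least
$$\frac{\kappa}{64\sqrt{\Delta\ln(1/\epsilon)}}$$
such that $d_{TV}(\mu K,\mu_0)\le\epsilon$ for every $\mu\in\mathcal P(G)$.

*Discussion:* A few users of very high degree do little harm. Suppose every subgraph has average degree at most $d$. Repeatedly removing the vertices of degree at most $2d$ splits $V$ into at most $1+\log_2n$ layers, each inducing maximum degree at most $2d$. Apply Theorem 3 to a random layer (or use mask $1$ if it has no edges), and give all other users mask $0$. This yields fidelity $\Omega\big(1/(\ln n\,\sqrt{d\ln(1/\epsilon)})\big)$.

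### C. Converse

**Theorem 4.** There is an absolute constant $C_0$ such that, for every graph and $0<\epsilon\le1/\omega$,
$$\beta_\epsilon(G)\le\frac{C_0}{\eta}\max\Big\{\frac1\omega,\ \frac1{\sqrt{\omega\ln(1/\epsilon)}}\Big\}.$$
Moreover, if $G$ is complete, all $p_u=1/2$, $\epsilon\le1/n$ and $\ln(1/\epsilon)=o(n)$, then
$$\beta_\epsilon(G)=\frac{1+o(1)}{\sqrt{2n\ln(1/\epsilon)}}.$$

*Discussion:* Since $\chi_f\le\Delta+1$, Theorems 2–4 show that for $\epsilon\le1/n$ the order
$$\max\Big\{\frac1\Delta,\ \frac1{\sqrt{\Delta\ln(1/\epsilon)}}\Big\}$$
is achievable on every graph, and is optimal whenever $\omega=\Omega(\Delta)$. This includes disjoint cliques, line graphs and unit disk graphs.

Even full knowledge of $\mu$ helps little in the worst case. Suppose $s$ users hold the same fair bit and their outputs must be independent fair bits. Their average correlation with that bit is at most the mean absolute average of $s$ random signs, which is at most $1/\sqrt s$. For polynomially small $\epsilon$, Theorem 3 is within a factor $O(\sqrt{\ln n})$ of this.

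## V. Achieving Perfect Privacy without Sharing Data

Fix $G$ and $\eta<1/2$. Draw the $p_u$ independently from a density on $[\eta,1-\eta]$ that is bounded away from zero. The law $\mu\in\mathcal P(G)$ may depend arbitrarily on the $p_u$. Mutual information is conditioned on these known parameters.

**Theorem 5.** For every graph there is a mask scheme with fidelity at least
$$\max\Big\{\frac1{\Delta+1},\ \frac{\kappa}{91\sqrt{\Delta\ln n}}\Big\}$$
with the following property. If $m=o(n^2)$, each user $u$ has perfect privacy, and every guess of her pseudonym $\Pi(u)$ is correct with probability $o(1)$.

*Discussion:* In contrast to [1, Theorem 5], the sizes of the groups are unrestricted and their joint law is not used. When $\Delta$ is large, low fidelity already does much to hide a single sample, and the main gain is that the pseudonyms are protected as well. Independent flips of fidelity $\beta$ only multiply covariances by $\beta^2$. Edges of constant covariance then reappear after $O(\beta^{-4}\ln n)$ samples, and an asymmetric graph identifies every user.

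## VI. Conclusion

Shared randomness is enough to hide an association graph. The cost of removing its edges is given by the Lovász theta function. The worst-case cost of concealing all dependence is given by the maximum degree and the permitted error.

Our converses concern concealment by memoryless schemes, and we do not claim that concealment is necessary for perfect privacy. We leave open the order of $\beta_\epsilon(G)$ for individual graphs with $\omega\ll\Delta$, and whether the masks of Theorem 3 can be sampled in polynomial time on every graph.

## Appendix A: Proof of Lemma 1, and Test Inputs

Given $B$ and $X=x$, the probability that $Z=z$ is
$$\mu_0(z)\prod_u\big(1+B_u\phi_u(x)\phi_u(z)\big).$$
Expanding the product gives (1). Under $\mu\in\mathcal P(G)$, the users in an independent set $I$ are mutually independent, so $E_\mu\phi_I=0$ if $I\ne\emptyset$. Hence only $S=\emptyset$ survives when (1) is averaged over $\mu$. ∎

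Two of the converses use the following *test inputs*. Given signs $\xi\in\{\pm1\}^V$, draw $X_u\sim\mathrm{Bernoulli}(p_u+\eta\xi_u)$ independently, run the scheme, and put $\zeta_u=2Z_u-1$. If $\xi$ is uniform, then $X\sim\mu_0$, and $E[Z_u\mid\xi_u]$ is a constant plus $\eta\beta_u\xi_u$. Thus
$$E[\xi_u\zeta_u]=2\eta\beta_u.\tag{2}$$

## Appendix B: Proof of Theorem 1

We use two standard descriptions of $\vartheta$.

- It is the minimum of $\max_u\langle c,e_u\rangle^{-2}$ over unit vectors $c,e_u$ with $e_u\perp e_v$ on the edges of $G$ [10].
- There are unit vectors $y_u$ with $\langle y_u,y_v\rangle=-1/(\vartheta-1)$ on the edges of $G$ [11].

*Lower bound.* We use hyperplane rounding [12]. Let $g$ be a standard Gaussian vector and $\tau_u=\operatorname{sgn}\langle g,y_u\rangle$. On every edge, $E\tau_u\tau_v=-\gamma$, where
$$\gamma=\frac2\pi\arcsin\frac1{\vartheta-1}\ge\frac2{\pi(\vartheta-1)}.$$
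Take $a=1/(1+\gamma^{-1/2})$ and $B_u=\kappa(a+(1-a)\tau_u)$. Then $EB_uB_v=0$ on edges. For any mask scheme and $u\neq v$,
$$\operatorname{Cov}(Z_u,Z_v)=E[B_uB_v]\operatorname{Cov}(X_u,X_v).$$
The first factor vanishes on edges and the second on non-edges. Uncorrelated binary variables are independent, so the scheme erases $G$. Its fidelity is $\kappa a$, and by Cauchy–Schwarz,
$$1/a\le1+\sqrt{\pi(\vartheta-1)/2}\le\sqrt{(1+\pi/2)\vartheta}\le\sqrt\vartheta/0.62 .$$

*Upper bound.* Let a blind scheme of fidelity $\beta>0$ erase $G$. For an edge $uv$, give $\xi$ the density $1+t\xi_u\xi_v$. The test input belongs to $\mathcal P_2(G)$, so $\operatorname{Cov}(\zeta_u,\zeta_v)=0$ for all $|t|\le1$.

Take expectations under uniform $\xi$, and put $e_u=\xi_u(\zeta_u-E\zeta_u)$. Differentiating the covariance at $t=0$ gives $E[e_ue_v]=0$. Also $Ee_u^2\le1$, and $E[e_u\cdot1]\ge2\eta\beta$ by (2). Normalizing the $e_u$ in $L^2$ and taking $c=1$ gives $\vartheta\le(2\eta\beta)^{-2}$. ∎

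## Appendix C: Proof of Theorem 2

*Lower bound.* By the definition of $\chi_f$, some random independent set contains each user with probability at least $1/\chi_f$. (Janson [13] uses the same decomposition for concentration bounds.) Let $B$ be its indicator vector, and apply Lemma 1.

*Upper bound.* Let $C$ be a clique. Average the channel over independent inputs outside $C$ to obtain $K(z|x_C)$. For $S\subseteq C$ with $|S|\ge2$ and small $t$, the law $(1+t\phi_S)\mu_0$ belongs to $\mathcal P(G)$. Exact concealment therefore makes $K(z|\cdot)$ orthogonal to every such $\phi_S$, so
$$K(z|x_C)=a(z)+\sum_{u\in C}c_u(z)(x_u-p_u),$$
where $\sum_za(z)=1$ and $\sum_zc_u(z)=0$. Writing $\pm$ for positive and negative parts, we have
$$\beta_u=\sum_{z:z_u=1}c_u(z)\le\sum_zc_u(z)^+=\sum_zc_u(z)^-.$$
Nonnegativity of $K(z|x_C)$ at the minimizing $x_C$ gives
$$a(z)\ge\sum_{u\in C}\big(p_uc_u(z)^++(1-p_u)c_u(z)^-\big).$$
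Summing over $z$ yields $\sum_{u\in C}\beta_u\le1$. ∎

## Appendix D: Proofs of Lemma 2 and Theorem 3

We use Bonami's inequality [14, Ch. 9]: for $q\ge2$ and uniform signs,
$$\Big\|\sum_Ia_I\sigma_I\Big\|_q^2\le\sum_I(q-1)^{|I|}a_I^2 .$$

For disjoint sets $H$ and $D$, sorting independent sets by their intersection with $D$ gives
$$\psi_{H\cup D}=\sum_{I\subseteq D,\ I\text{ independent}}b^{|I|}\sigma_I\,\psi_{H\setminus N(I)}.\tag{3}$$
Define
$$M_i=\max_{|A|\le i}E|\psi_A|,\qquad W_A=\max_{J\subseteq V}2^{-|J|}\,|\psi_{A\setminus N(J)}| .$$
We will show that $J$ can attain the maximum in $W_A$ only if $|J|$ conditionally independent rare events occur.

*Step 1: Consequences of maximality.* Fix $A$ and $J$, and put $H=A\setminus N(J)$. For $j\in J$, let
$$D_j=(A\cap N(j))\setminus N(J\setminus\{j\}).$$
The sets $D_j$ have size at most $\Delta$, and are disjoint from one another and from $H$. Moreover, $H\cup D_j=A\setminus N(J\setminus\{j\})$.

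Let $\mathcal E_J$ be the event that $J$ attains the maximum in $W_A$. On this event, comparing $J$ with $J\cup I$ and with $J\setminus\{j\}$ gives
$$|\psi_{H\setminus N(I)}|\le2^{|I|}|\psi_H|\quad\text{for all }I\subseteq V,\tag{4}$$
$$|\psi_{H\cup D_j}|\le\tfrac12|\psi_H|\quad\text{for all }j\in J.\tag{5}$$

*Step 2: The probability of (5).* Condition (4) depends only on the signs in $H$. Fix these signs so that (4) holds and $\psi_H\ne0$. By (3) and (4),
$$Q_j=\psi_{H\cup D_j}/\psi_H-1$$
is a multilinear polynomial in the signs of $D_j$. It has no constant term, and its coefficient at $\sigma_I$ has absolute value at most $(2b)^{|I|}$. Bonami's inequality gives
$$\|Q_j\|_q^2\le(1+4qb^2)^\Delta-1\le e^{1/32}-1<0.032 .$$
By Markov's inequality,
$$P(|Q_j|\ge\tfrac12)\le(2\sqrt{0.032})^q\le e^{-q}.$$
The $Q_j$ are conditionally independent because the $D_j$ are disjoint. Since (5) forces $|Q_j|\ge1/2$ for every $j\in J$, its conditional probability is at most $e^{-q|J|}$.

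On $\mathcal E_J$ we have $W_A=2^{-|J|}|\psi_H|$, so outcomes with $\psi_H=0$ contribute nothing. Hence
$$E[W_A\mathbf 1_{\mathcal E_J}]\le(e^{-q}/2)^{|J|}\,E|\psi_H| .$$
Summing over $J\subseteq V$ gives
$$EW_A\le(1+e^{-q}/2)^nM_{|A|}.\tag{6}$$

*Step 3: Adding one user.* For $v\notin A$, identity (3) reads
$$\psi_{A\cup\{v\}}=\psi_A+b\sigma_v\psi_{A\setminus N(v)}.$$
Averaging its absolute value over $\sigma_v$ gives $\max\{|\psi_A|,\,b|\psi_{A\setminus N(v)}|\}$. This is at most $W_A$, because $q\ge2$ implies $b\le1/16$. By (6),
$$M_{i+1}\le(1+e^{-q}/2)^nM_i .$$
Since $M_0=1$, we obtain $M_n\le\exp(n^2e^{-q}/2)$, which proves Lemma 2. ∎

*Proof of Theorem 3.* Put $\Lambda=E|\psi_V|-1=2E\psi_V^-$. Draw $\sigma$ from the probability density $\nu=\psi_V^+/E\psi_V^+$, and use the mask $B=\kappa\sigma$. We have $E|\nu-\psi_V|=\Lambda$, so
$$\sum_z|K_\nu(z|x)-K_{\psi_V}(z|x)|\le\Lambda\quad\text{for every }x.\tag{7}$$
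For the signed density $\psi_V$, the moment $w(S)$ equals $(\kappa b)^{|S|}$ on independent sets and zero elsewhere. Lemma 1 and (7) give $d_{TV}(\mu K_\nu,\mu_0)\le\Lambda/2$. The fidelity is at least $\kappa(b-\Lambda)$.

Let $L=\ln(1/\epsilon)\ge\ln2$ and $b=1/(32\sqrt{\Delta L})$, so that $q=8L\ge2$. Since $\Delta\le n\le1/\epsilon$, Lemma 2 gives
$$\Lambda\le e^{\epsilon^6/2}-1\le0.6\,\epsilon^6,\qquad \Lambda/b\le20\,\epsilon^{11/2}\sqrt L\le\tfrac12 .$$
Both claims follow. ∎

## Appendix E: Proof of Theorem 4

Fix an $\epsilon$-concealing scheme and a clique $C$ of size $s=\omega$. We work on $\{\pm1\}^C$. Products of vectors are coordinatewise, and densities and norms refer to the uniform law. Let $U$ be the sum of the coordinates, and let $L=\ln(1/\epsilon)$.

Call a law $\lambda$ *balanced* if each coordinate has mean zero. If $\xi_C$ is balanced and the remaining signs are independent and uniform, the test input belongs to $\mathcal P(G)$. Below, $\xi$ and $\zeta$ denote the restrictions to $C$.

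*Step 1: Reduction to a noise density.* Let $f$ be the density of $\xi\zeta$ for uniform $\xi$. Take $\alpha\sim\lambda$ balanced and an independent uniform $\sigma$, and use the input $\xi=\sigma\alpha$.

Given $\sigma$, this input is balanced, so $\zeta$ is within $\epsilon$ of a fixed law. Thus $\sigma\zeta$ is within $\epsilon$ of uniform. On the other hand, $\xi$ is uniform and independent of $\alpha$, so $\sigma\zeta=\alpha(\xi\zeta)$ has density $\lambda*f$. Hence
$$\|\lambda*f-1\|_1\le2\epsilon\quad\text{for every balanced }\lambda.\tag{8}$$
Averaging $f$ over permutations of the coordinates preserves (8). After doing so, (2) shows that its Fourier part of degree one is $bU$, where $b=(2\eta/s)\sum_{u\in C}\beta_u$.

*Step 2: Truncation.* Let $\lambda$ be uniform on the two constant vectors. Then (8) gives
$$E(f-2)^+\le E\big(f(x)+f(-x)-2\big)^+\le2\epsilon .$$
Put $g=\min\{f,2\}-1$. Then $|g|\le1$, and $\|\lambda*g\|_1\le4\epsilon$ for every balanced $\lambda$. The degree-one part of $g$ is $b'U$, with $|b'-b|\le2\epsilon$.

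*Step 3: The function $g$ is nearly linear.* Let $\pi_t$ be the law of independent signs of mean $t$, and let $T_tg=\pi_t*g$. This operator multiplies the degree-$j$ part by $t^j$. For $0\le t\le1$, the law $(t\delta_{\mathbf 1}+\pi_{-t})/(1+t)$ is balanced, so
$$\|tg+T_{-t}g\|_1\le8\epsilon .$$
Applying the isometry $T_{-1}$, and using the case $t=1$, we obtain
$$\|T_tg-tg\|_1\le16\epsilon\quad\text{for all }t\in[-1,1].\tag{9}$$

We extract the degree-one part by a device of Pisier [15]. Let $\ell=\lceil\log_2(1/\epsilon)\rceil$. Bernstein's inequality states that $|P'(0)|\le2\ell\max_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $\ell$. By Hahn–Banach, some signed measure $\theta$ on $[-\frac12,\frac12]$ of total variation norm at most $2\ell$ satisfies $\int P\,d\theta=P'(0)$ for all such $P$.

For $j>\ell$ we have $|\int t^jd\theta|\le\ell2^{-\ell}\le\ell\epsilon$. Parseval's identity therefore gives $\|\int T_tg\,d\theta-b'U\|_2\le\ell\epsilon$. Integrating (9) now yields $\|g-b'U\|_1\le33\ell\epsilon$. Since $1+g\ge0$,
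$$E(1+b'U)^-\le33\ell\epsilon.\tag{10}$$

*Step 4: The binomial tail.* We use the standard bound $P(U\le-x)\ge c\,e^{-x^2/(cs)}$, valid for $0\le x\le s$ and an absolute $c>0$. If $b'>2/s$, then (10) gives
$$c\,e^{-4/(cb'^2s)}\le P(U\le-2/b')\le33\ell\epsilon .$$
For $\epsilon$ below an absolute constant $\epsilon_0$, the right side is at most $c\sqrt\epsilon$. It follows that $b'\le\sqrt{8/(csL)}$. Since $2\eta\min_u\beta_u\le b\le b'+2/s$, the first claim holds. If $\epsilon\ge\epsilon_0$, then $s\le1/\epsilon_0$ and the claim is trivial.

*Step 5: The sharp constant.* Now $s=n$, $\eta=1/2$ and $\kappa=1$, and the hypotheses give $\epsilon=o(1/\sqrt{nL})$.

Suppose $b'\ge(1+2\delta)/\sqrt{2nL}$ for a fixed $\delta>0$, and put $x=\frac{1+\delta}{1+2\delta}\sqrt{2nL}$. Since $\sqrt n\ll x\ll n$, binomial moderate deviations give
$$E(1+b'U)^-\ge\delta\,P(U\le-x)=\epsilon^{(1+\delta)^2/(1+2\delta)^2+o(1)} .$$
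This contradicts (10), which proves the upper bound.

For the lower bound, use the construction of Theorem 3 with $b=1/\sqrt{2nL}$. On the complete graph, $\psi_V=1+bU$. From $y^+\le e^{2Ly}/(2L)$ and $Ee^{tU}\le e^{t^2n/2}$ we get
$$\Lambda=2E(1+bU)^-\le\epsilon/L .$$
The scheme is therefore $\epsilon$-concealing, with fidelity at least $b-\Lambda=(1-o(1))b$. ∎

*Remark.* With $\mathcal P_2(G)$ in Definition 2, even an edgeless graph would be costly. There is a balanced, pairwise independent law $\lambda$ on at most $2n$ sign vectors, namely a punctured Hadamard code. Step 1 applies to it with $C=V$. The largest normalized inner product with a codeword has mean at least $b$ under $\lambda*f$, and at most $\sqrt{2\ln(2n)/n}$ under the uniform law. Hence $2\eta\min_u\beta_u\le\sqrt{2\ln(2n)/n}+2\epsilon$.

## Appendix F: Proof of Theorem 5

We use whichever of the following schemes has the better guarantee:

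- (a) the mask is the indicator of a uniformly chosen class of a proper $(\Delta+1)$-coloring;
- (b) the scheme of Theorem 3 with $\epsilon=n^{-2}$.

Let $w$ denote the moments of the mask law in (a), and of the signed law $\psi_V$ in (b). Condition on the $p_u$, and let $E_0$ refer to obfuscated samples that are i.i.d. with law $\mu_0$. The true law of the obfuscated traces is within $m/n^2=o(1)$ of this one.

*Step 1: Exchanging similar users.* This step follows the idea of [3]. Fix an integer $t$ and a set $D$ of bounded size, and choose $1/n\ll\rho\ll m^{-1/2}$. With probability tending to one, there are sets $D_1,\dots,D_t$, disjoint from each other and from $D$, with bijections $D\to D_j$ that change each parameter $p_v$ by at most $\rho$.

By Pinsker's inequality, exchanging the traces of $D$ and $D_j$ changes their law under $E_0$ by $O(\rho\sqrt m)=o(1)$ in total variation. The conditional law of $\mathbf Y$ given the traces is unaffected by the exchange.

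Take $D=\{u\}$ and $D_j=\{v_j\}$. Any guess equals $\Pi(u),\Pi(v_1),\dots,\Pi(v_t)$ with the same probability, up to $o(1)$. These events are disjoint and $t$ is arbitrary, so the guess is correct with probability $o(1)$.

*Step 2: What the outputs reveal about one sample.* Let $|\Phi|\le1$. Replace the output law at times other than $k$ by $\mu_0$, and then use (1) and (7) at time $k$. Uniformly in $\Phi$,
$$E[\Phi(\mathbf Y)\phi_u(X(k))]=E_0[\Phi(\mathbf Y)h(Z(k))]+o(1),\tag{11}$$
where
$$h=\sum_{I\text{ independent}}w(I)\,E_\mu[\phi_u\phi_I]\,\phi_I .$$
The term $I=\emptyset$ vanishes. So does any term in which $I$ contains a user outside $D=N(u)\cup\{u\}$, since that user is independent of all the other factors. Thus $h$ has mean zero and depends only on the coordinates in $D$.

In case (b), Cauchy–Schwarz gives $|E_\mu\phi_u\phi_I|\le1$, so
$$E_0h^2\le(1+b^2)^{\Delta+1}-1=O(1/\ln n).$$
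In case (a), for nonempty $I$, the moment $w(I)$ is $1/(\Delta+1)$ if $I$ lies in one color class and zero otherwise. Bessel's inequality within each class gives $E_0h^2\le1/(\Delta+1)$. Hence (11) tends to zero in case (b), and also in case (a) if $\Delta\to\infty$.

By passing to subsequences, it remains to treat case (a) with bounded $\Delta$. Then $h$ and $|D|$ are bounded. By Step 1, we may replace $h(Z_D(k))$ in (11) by
$$\frac1t\sum_{j=1}^th(Z_{D_j}(k))$$
at a cost of $o(1)$. The summands are independent and bounded, with mean $o(1)$. So (11) is $O(t^{-1/2})+o(1)$ for every $t$, and again tends to zero.

Taking the supremum over $\Phi$ gives $E\big|P(X_u(k)=1\mid\mathbf Y)-p_u\big|\to0$. Uniform continuity of the binary entropy now gives $I(X_u(k);\mathbf Y)\to0$. ∎
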